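# The exact gain of personalized tuning in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction in personalized medicine has motivated tuning the ridge estimator separately for each patient. However, it is not known how much such tuning can gain. We answer this question for Gaussian linear regression with power-law covariance spectrum. For most patients, some tuning parameter predicts without any error, and the exceptions are governed by the persistence exponent of a stationary Gaussian process. This yields the exact rate exponents of the optimal personalized tuning parameter and of the best data-driven one. For eigenvalues $j^{-2}$, a common tuning parameter saturates at the risk $n^{-4/5}$, while personalized tuning saturates at $n^{-19/20}$. The optimal personalized parameter can then be mimicked with leading constant one above smoothness $19/2$, and not even in rate below it. For eigenvalues $j^{-\alpha}$ with $\alpha\ge 8/3$, personalized tuning removes saturation altogether.

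**Keywords:** personalized prediction, tuning parameter calibration, ridge regression, saturation, persistence exponent.

## 1. Introduction

Personalized medicine bases decisions on predictions for individual patients. The covariates, such as gene expression levels, are correlated and usually outnumber the samples. A standard tool for such data is ridge regression (Hoerl and Kennard, 1970), with one tuning parameter that is selected by cross-validation and then used for everyone.

Two proposals let the tuning parameter depend on the patient. Hellton and Hjort (2018) aim at the parameter that minimizes the patient's mean squared error. Huang, Düren, Hellton and Lederer (2019) aim at the parameter that minimizes the patient's *realized* error. Their guarantee concerns orthonormal designs, and it compares their scheme with an upper bound on that error. It leaves open how accurate the target itself is, and how much of its accuracy a data-driven scheme can retain.

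The natural benchmark is the *saturation* of ridge regression (Neubauer, 1997; Bauer, Pereverzev and Rosasco, 2007). If the covariance eigenvalues decay like $j^{-\alpha}$, the risk cannot decrease faster than $n^{-2\alpha/(2\alpha+1)}$, however smooth the nonzero signal is. Li, Zhang and Lin (2023) proved this for kernel ridge regression; see Meunier et al. (2024) and Zhou et al. (2026) for vector-valued and large-dimensional versions. In these results, all test points share one tuning parameter.

In this paper, we show that personalized tuning breaks this barrier, and we determine by how much. The target of Huang et al. raises the worst-case risk of ridge regression to the power $1+\kappa_\alpha$, where $\kappa_\alpha>0$ is a persistence exponent and $\kappa_2=3/16$. The target of Hellton and Hjort does not improve the rate. We then derive the minimax rate over all data-driven personalized schemes, give a scheme that attains it, and locate the smoothness at which the target of Huang et al. becomes attainable.

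Related phenomena are known in density estimation. Sain and Scott (2002) study local bandwidths that cancel the bias, and Devroye and Lugosi (2000) show that the optimal variable bandwidth cannot be mimicked. In our setting, the cancellation comes from oscillations of the noise along the tuning parameter path. We analyze them with methods developed for random polynomials without real zeros (Dembo et al., 2002; Dembo and Mukherjee, 2015). The value $3/16$ is due to Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022).

Section 2 specifies the model and the risks. Section 3 treats the optimal tuning parameter, Section 4 treats data-driven schemes, and Section 5 concludes. The proofs are in the Appendix.

## 2. Problem Setup

We observe $(y,X)$ from the model
$$y=X\beta+u,$$
where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows and $u\sim\mathcal N(0,\sigma^2I)$. A new patient has covariates $z\sim\mathcal N(0,\Sigma)$, and $X,u,z$ are independent. The dimension $p\ge 2n$ is arbitrary, and the eigenvalues of $\Sigma$ are $j^{-\alpha}$, $j=1,\dots,p$. The numbers $\alpha>1$ and $\sigma>0$ are fixed. Our estimators are rotation equivariant, so we take $\Sigma$ to be diagonal.

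With $\hat\Sigma:=X^\top X/n$, the ridge path and the personalized prediction error are
$$\hat\beta[t]:=(\hat\Sigma+t)^{-1}X^\top y/n,\qquad \mathcal E[t]:=z^\top(\beta-\hat\beta[t]),\qquad t\in[0,\infty],$$
where the endpoints are defined as limits. The euclidean distance ridge of Huang et al. (2019) traces the same path, by their Theorem 4.1. Our results therefore cover both estimators.

We measure smoothness by the ellipsoids
$$\mathcal B_s:=\Big\{\beta:\ \sum_j j^{2s-\alpha}\beta_j^2\le1\Big\},\qquad s>0.$$
These are the usual source conditions, parametrized such that the minimax risk has order $n^{-2s/(2s+1)}$ and classical saturation begins at $s=\alpha$. A *fixed signal* in $\mathcal B_s$ is a nonzero infinite sequence that satisfies the same inequality, does not depend on $n$, and is truncated after $p$ entries.

We compare three oracles, all of which know $\beta$:
$$
\begin{aligned}
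R_{\rm com}(\beta)&:=\mathbb E\min_t\mathbb E\big[\mathcal E[t]^2\mid X,y\big],\\
R_{\rm foc}(\beta)&:=\mathbb E\min_t\mathbb E\big[\mathcal E[t]^2\mid X,z\big],\\
R^*(\beta)&:=\mathbb E\min_t\mathcal E[t]^2 .
\end{aligned}
$$
The first is a lower bound for every scheme that selects a common parameter from the data, including cross-validation. The second is the risk of the focused oracle of Hellton and Hjort. The third is the risk of the optimal tuning parameter of Huang et al., with the entire path as the candidate set.

## 3. Methodology

We first explain the mechanism informally. The parameter $t$ corresponds to the effective dimension $\ell=t^{-1/\alpha}$. The noise in the predictions at dimensions $\ell$ and $\ell'$ has a covariance approximately proportional to
$$\int_0^\infty\frac{dx}{(1+(x/\ell)^\alpha)(1+(x/\ell')^\alpha)}=c_\alpha\sqrt{\ell\ell'}\,\rho_\alpha\big(\log(\ell/\ell')\big),\tag{3.1}$$
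where $c_\alpha:=\int_0^\infty(1+x^\alpha)^{-2}dx$ and
$$\rho_\alpha(\tau):=\frac{\alpha}{\alpha-1}\cdot\frac{\sinh((\alpha-1)\tau/2)}{\sinh(\alpha\tau/2)}.$$
The standardized noise is thus nearly stationary in $\log\ell$. It dominates the bias on a long stretch of the path, and if the error changes sign there, some tuning parameter predicts exactly. The oracle errs only when the noise keeps its sign throughout.

**Definition 3.1** (Persistence exponent). *Let $Z_\alpha$ be the centered stationary Gaussian process with covariance function $\rho_\alpha$. We set*
$$\kappa_\alpha:=-\lim_{T\to\infty}\frac1T\log\mathbb P\{Z_\alpha>0\text{ on }[0,T]\}.$$

**Lemma 3.1** (Properties of the exponent). *The limit exists and lies in $(0,\infty)$. The function $\alpha\mapsto\kappa_\alpha$ is nondecreasing, $\alpha\mapsto\kappa_\alpha/\alpha$ is nonincreasing, and $\kappa_2=3/16$. The equation $2\alpha\kappa_\alpha=1$ has a unique solution $\alpha_*$, and $4/\sqrt3\le\alpha_*\le8/3$.*

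This exponent determines the gain of the optimal personalized tuning parameter.

**Theorem 3.1** (Risk of the optimal tuning parameter). *Let $s>0$, $\bar s:=\min\{s,\alpha\}$, and $a:=2\bar s/(2\bar s+1)$. Then*
$$\sup_{\mathcal B_s}R_{\rm com}=n^{-a+o(1)},\qquad \sup_{\mathcal B_s}R_{\rm foc}=n^{-a+o(1)},$$
*whereas*
$$\sup_{\mathcal B_s}\mathbb P\Big\{\min_t|\mathcal E[t]|>0\Big\}=n^{-a\kappa_\alpha+o(1)},\qquad \sup_{\mathcal B_s}R^*=n^{-a(1+\kappa_\alpha)+o(1)}.$$
*If $s\ge\alpha$, all four relations hold without the suprema for every fixed signal in $\mathcal B_s$. For every $s>0$, every fixed signal in $\mathcal B_s$ satisfies $R^*\le R_{\rm com}^{1+\kappa_\alpha}n^{o(1)}$.*

A tuning parameter must therefore depend on both the patient and the observed outcomes to improve the worst-case rate. Either dependence alone is insufficient, even when $\beta$ is known.

**Example 3.1** (Quadratic decay). *Let $\alpha=2$ and consider a fixed signal in $\mathcal B_2$. The ridge path misses the patient's true value with probability $n^{-3/20+o(1)}$. Moreover, $R_{\rm com}=n^{-4/5+o(1)}$ and $R^*=n^{-19/20+o(1)}$.*

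## 4. Algorithm and Optimality

We now turn to *data-driven rules*, that is, measurable functions $\check t=\check t(X,y,z)$ with values in $[0,\infty]$. Their risk is $R(\check t,\beta):=\mathbb E\,\mathcal E[\check t]^2$.

### 4.1. Algorithm

Like Hellton and Hjort (2018), we use a pilot estimator. They insert it into the mean squared error, whereas we insert it into the realized error.

**Lemma 4.1** (Matching a pilot). *Let $\tilde y\in\mathbb R$, and let $\hat t$ be the smallest minimizer of $|\tilde y-z^\top\hat\beta[t]|$ over $[0,\infty]$. Then*
$$|\mathcal E[\hat t]|\le\max\Big\{\min_t|\mathcal E[t]|,\ |z^\top\beta-\tilde y|\Big\}.$$

Our scheme has four steps.

*Step 1:* On the first $\lceil n/2\rceil$ samples, compute the principal component regression estimators with $0,1,\dots,\lceil n/2\rceil$ components.

*Step 2:* Let $\tilde\beta$ be the one with the smallest squared error on the remaining samples.

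*Step 3:* Given $z$, let $\tilde y$ be $z^\top\tilde\beta$ truncated to $[-n,n]$.

*Step 4:* Select $\hat t$ as in Lemma 4.1 and predict by $z^\top\hat\beta[\hat t]$.

The scheme requires no knowledge of $\Sigma$, $\sigma$, or $s$. Principal component regression is known not to saturate (Dicker, Foster and Hsu, 2017; Blanchard and Mücke, 2018). We prove the following version of this fact for completeness.

**Lemma 4.2** (Accuracy of the pilot). *For every $s>0$,*
$$\sup_{\beta\in\mathcal B_s}\mathbb E(z^\top\beta-\tilde y)^2\le n^{-2s/(2s+1)+o(1)}.$$

### 4.2. Optimality

The scheme is optimal among all ways of tuning the ridge estimator.

**Theorem 4.1** (Minimax rate of personalized tuning). *For every $s>0$,*
$$\inf_{\check t}\sup_{\beta\in\mathcal B_s}R(\check t,\beta)=n^{-\gamma+o(1)},\qquad\gamma:=\min\Big\{\frac{2s}{2s+1},\ \frac{2\alpha(1+\kappa_\alpha)}{2\alpha+1}\Big\}.$$
*The rule $\hat t$ attains this rate for all $s$ and $\alpha$.*

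Personalized tuning thus moves the saturation point from $s=\alpha$ to
$$s_*:=\frac{\alpha(1+\kappa_\alpha)}{1-2\alpha\kappa_\alpha}\quad\text{if }\alpha<\alpha_*,\qquad\qquad s_*:=\infty\quad\text{if }\alpha\ge\alpha_*.$$
In particular, there is no saturation for $\alpha\ge8/3$. The same threshold decides whether the optimal tuning parameter can be mimicked.

**Corollary 4.1** (Threshold for mimicking the oracle).

1. *If $s>s_*$, then $R(\hat t,\beta)/R^*(\beta)\to1$ for every fixed signal in $\mathcal B_s$.*
2. *If $s<s_*$, there is $c>0$ such that, for large $n$, every rule $\check t$ satisfies $R(\check t,\beta)>n^cR^*(\beta)$ for some $\beta\in\mathcal B_s$.*

**Example 4.1** (Quadratic decay, continued). *For $\alpha=2$, we have $s_*=19/2$. The worst-case risks over $\mathcal B_s$ decay with the following exponents.*

| Smoothness | Common or focused oracle | Best data-driven rule | Personalized oracle |
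|---|---|---|---|
| $s\le2$ | $\frac{2s}{2s+1}$ | $\frac{2s}{2s+1}$ | $\frac{19}{16}\cdot\frac{2s}{2s+1}$ |
| $2\le s\le\frac{19}2$ | $\frac45$ | $\frac{2s}{2s+1}$ | $\frac{19}{20}$ |
| $s\ge\frac{19}2$ | $\frac45$ | $\frac{19}{20}$ | $\frac{19}{20}$ |

## 5. Conclusion

We have determined what personalized tuning can achieve for ridge regression under power-law spectra. For $s>\alpha$, a data-driven personalized parameter beats every common parameter by a power of $n$ (Theorems 3.1 and 4.1). For $\alpha<\alpha_*$, even the optimal personalized parameter eventually saturates.

These gains are relative to ridge regression: our scheme does not improve on the rate of its pilot. They are also asymptotic, and since $n^{-3/20}$ decays slowly, they say little about small studies. Open questions include the factors $n^{o(1)}$, the boundary case $s=s_*$ in Corollary 4.1, and the values of $\kappa_\alpha$ for $\alpha\ne2$.

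## Appendix A: Proofs

### A.1. Conventions and standard tools

A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\prec A'$ if $A\le n^\delta A'$ w.o.p. for every $\delta>0$. Such statements are uniform in $p$, $t$, and $\beta$ over the stated ranges, so they survive union bounds over polynomially many events. The constants $c,C>0$ may change between lines and depend on fixed parameters. Unmarked norms are Euclidean or operator norms.

We use the following facts.

**(F1)** (Slepian's inequality.) Increasing the covariances of a continuous centered Gaussian process, with the variances fixed, does not decrease the probability of staying above a given barrier. In particular, if the covariances are nonnegative, the probability of staying above barriers on several intervals is at least the product of the separate probabilities.

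**(F2)** (Hypercontractivity.) A polynomial $Q$ of bounded degree in Gaussian variables satisfies $|Q|\prec\mathbb E|Q|$. We also apply this conditionally.

**(F3)** (Koltchinskii and Lounici, 2017.) Let $\hat A$ be the sample covariance of $n$ independent $\mathcal N(0,A)$ vectors, where $\|A\|\le1$ and $\max\{1,\operatorname{tr}A\}\le x\le n$. Then $\|\hat A-A\|\le C\sqrt{x/n}$ with probability at least $1-e^{-x}$.

**(F4)** (Davidson and Szarek, 2001.) The smallest singular value of an $n\times2n$ standard Gaussian matrix is at least $\sqrt{2n}-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$.

### A.2. Proof of Lemma 3.1

By partial fractions, the integral in (3.1) is a constant multiple of
$$\frac{\ell^{1-\alpha}-\ell'^{\,1-\alpha}}{\ell^{-\alpha}-\ell'^{\,-\alpha}}.$$
This proves (3.1) and shows that $\rho_\alpha$ is a covariance function. It is smooth, positive, and integrable. By (F1), the probability in Definition 3.1 is supermultiplicative in $T$, and it is positive for small $T$. Hence, the limit exists and is finite.

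For the monotonicity, we argue as in Dembo and Mukherjee (2015, Lemma 1.1). The function $F(x):=\sinh(x)/x$ is increasing and log-convex on $[0,\infty)$, and
$$\rho_\alpha(\tau)=\frac{F((\alpha-1)\tau/2)}{F(\alpha\tau/2)},\qquad \rho_\alpha(\tau/\alpha)=\frac{F((1-1/\alpha)\tau/2)}{F(\tau/2)}.$$
The first expression is nonincreasing in $\alpha$, and the second is nondecreasing. By (F1), $\kappa_\alpha$ is nondecreasing and $\kappa_\alpha/\alpha$ is nonincreasing. Together, these properties make $\kappa_\alpha$ continuous.

FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) prove that a power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $(C+o(1))\epsilon^{3/8}$ as $\epsilon\downarrow0$. Under the substitution $x=\tanh(\tau/2)$, the standardized series has covariance function $1/\cosh(\tau/2)=\rho_2(\tau)$, and the interval has length $2\log(1/\epsilon)+o(1)$. Hence, $\kappa_2=3/16$.

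It follows that $\kappa_\alpha$ lies between $3/16$ and $3\alpha/32$. The function $2\alpha\kappa_\alpha$ is therefore continuous and strictly increasing, at most one at $4/\sqrt3$, and at least one at $8/3$. ∎

### A.3. Auxiliary results

Set $g:=\Sigma^{-1/2}z$, $\theta:=\Sigma^{1/2}\beta$, $w:=\Sigma^{-1}\theta$, and
$$S:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2},\qquad G_t:=(S+t\Sigma^{-1})^{-1},\qquad D_t:=(I+t\Sigma^{-1})^{-1}.$$
The matrix $D_t$ is diagonal with entries $d_j(t)=1/(1+tj^\alpha)$, so $\operatorname{tr}D_t\le Ct^{-1/\alpha}$. We have $\Sigma^{1/2}(\beta-\hat\beta[t])=b_t+v_t$, where
$$b_t:=t\Sigma^{1/2}(\hat\Sigma+t)^{-1}\beta=tG_tw,\qquad v_t:=-\Sigma^{1/2}(\hat\Sigma+t)^{-1}X^\top u/n.$$
The population version of the bias is $\bar b_t:=tD_tw=(I-D_t)\theta$. Its norm $m(t):=\|\bar b_t\|$ is nondecreasing and satisfies $m(t)\ge\|\theta\|\,t/(1+t)$.

The error decomposes as
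$$\mathcal E[t]=B(t)+N(t),\qquad B(t):=g^\top b_t,\qquad N(t):=g^\top v_t.$$
Given $(X,z)$, the function $B$ is deterministic, and $N$ is a centered Gaussian process with covariance
$$\frac{\sigma^2}{n}\,g^\top G_tSG_{t'}g=\int\frac{\mu(d\lambda)}{(\lambda+t)(\lambda+t')}.\tag{A.1}$$
Here, $\mu$ puts mass $\sigma^2\lambda(z^\top\xi)^2/n$ on each nonzero eigenvalue $\lambda$ of $\hat\Sigma$, where $\xi$ is the corresponding unit eigenvector. We write $V(t)$ for the conditional variance, which is nonincreasing, and $Y:=N/\sqrt V$.

The first lemma bounds the probability that such a process keeps its sign.

**Lemma A.1** (Persistence of the noise). *Let $\mu\neq0$ be a deterministic measure with finite support in $[\lambda_-,\infty)$, where $\lambda_->0$. Let $N$ be a centered Gaussian process whose covariance is the right-hand side of (A.1), and define $V$ and $Y$ as above.*

*(a) For every $t_0>0$, $\ \mathbb P\{\sup_{t\ge t_0}|N(t)|\le2\sqrt{V(t_0)}\}\ge3/4$.*

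*(b) For every $t_1>0$, $\ \mathbb P\{Y\ge1\text{ on }[0,t_1]\}\ge c_0(1+t_1/\lambda_-)^{-C_0}$ with universal constants $c_0,C_0>0$.*

*(c) Parametrize $Y$ by $\tau=-\alpha^{-1}\log t$, and set $\delta:=1/\log n$. Let $J$ be a compact interval of length $T\le\log n$. Let $\Gamma\subset J$ be a grid with $O(\log^3n)$ points and mesh at most $\delta^2$ that contains the endpoints. Suppose that*
$$|\mathbb E\,Y(\tau)Y(\tau')-\rho_\alpha(\tau-\tau')|\le n^{-c}\qquad(\tau,\tau'\in\Gamma)$$
*for a fixed $c>0$. Then, uniformly in $\mu$, $J$, and $\Gamma$,*
$$\mathbb P\{Y\ge\delta\text{ on }J\}\ge e^{-\kappa_\alpha T}n^{-o(1)},\qquad\mathbb P\{Y\ge-\delta\text{ on }\Gamma\}\le e^{-\kappa_\alpha T}n^{o(1)}.$$

*Proof.* (a) Write $N(t)=\sum_i\zeta_i/(\lambda_i+t)$ with independent centered Gaussian variables $\zeta_i$ and decreasing $\lambda_i$. For $t\ge t_0$, the weights $(\lambda_i+t_0)/(\lambda_i+t)$ lie in $[0,1]$ and are nonincreasing in $i$. By summation by parts, $|N(t)|$ is at most the largest absolute partial sum of $N(t_0)$. Kolmogorov's maximal inequality gives the claim.

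(b) Let $\phi_t(\lambda):=1/(\lambda+t)$ and $\psi_t:=\phi_t/\|\phi_t\|$ in $L^2(\mu)$, so that $\mathbb E\,Y(t)Y(t')=\langle\psi_t,\psi_{t'}\rangle$. We have
$$\|\partial_t\psi_t\|\le\frac{\|\partial_t\phi_t\|}{\|\phi_t\|}\le\frac1{\lambda_-+t}.$$
The curve $(\psi_t)_{t\le t_1}$ therefore splits into at most $1+\log(1+t_1/\lambda_-)$ arcs of length at most one.

On an arc that starts at $t'$, write $Y(t)=\langle\psi_t,\psi_{t'}\rangle Y(t')+W(t)$. The inner product is at least $1/2$, the process $W$ is independent of $Y(t')$, and $\mathbb E\sup|W|\le\int\mathbb E|W'|\le1$. Hence, $Y(t')\ge6$ and $\sup|W|\le2$ hold together with probability bounded below by a universal constant. They imply $Y\ge1$ on the arc. We combine the arcs by (F1).

(c) We compare $Y$ with $Z:=Z_\alpha$ in three steps.

**Oscillation.** With $\omega:=t/(\lambda+t)\in[0,1]$, we have $\partial_\tau\phi=\alpha\omega\phi$ and $\partial_\tau^2\phi=\alpha^2\omega(2\omega-1)\phi$. The first two $\tau$-derivatives of $Y$ therefore have variances at most $C$. On a unit interval, $\sup|Y'|\le\int(|Y'|+|Y''|)$, and the right-hand side has a bounded sub-Gaussian norm. Thus, $\sup_J|Y'|\le\log n$ w.o.p., and then $Y$ varies by at most $\delta$ between neighboring grid points. The same holds for $Z$. Indeed, by (3.1), it has the same form as $Y$, with $\mu$ the image of $x^{-2\alpha}dx$ under $x\mapsto x^{-\alpha}$.

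**Coupling.** The covariance matrices $A,A'$ of $Y$ and $Z$ on $\Gamma$ satisfy
$$\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}\le(|\Gamma|n^{-c})^{1/2}.$$
Applying both square roots to one standard Gaussian vector couples the grid values to within $\delta$ w.o.p. Up to negligible additive terms, we obtain
$$\mathbb P\{Y\ge\delta\text{ on }J\}\ge\mathbb P\{Z\ge3\delta\text{ on }J\},\qquad\mathbb P\{Y\ge-\delta\text{ on }\Gamma\}\le\mathbb P\{Z\ge-3\delta\text{ on }J\}.$$

**Change of level.** We use a standard shift argument; compare Aurzada and Dereich (2013). Let $J^+$ be $J$ extended by one unit to the right. Set $h(\tau):=C\delta\int_{J^+}\rho_\alpha(\tau-\tau')\,d\tau'$, with $C$ so large that $h\ge4\delta$ on $J$. The squared Cameron–Martin norm of $h$ is
$$\|h\|_H^2=\operatorname{Var}\Big(C\delta\int_{J^+}Z\Big)=O(\delta^2(T+1))=o(1).$$
For every $r>1$ and every measurable set $\mathcal A$ of paths, the Cameron–Martin formula and Hölder's inequality give
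$$\mathbb P\{Z+h\in\mathcal A\}\le\mathbb P\{Z\in\mathcal A\}^{1-1/r}e^{(r-1)\|h\|_H^2/2}.$$
On $J$, the inequality $Z\ge-3\delta$ implies $Z+h>0$, and $Z>0$ implies $Z+h\ge3\delta$. Moreover, $\mathbb P\{Z>0\text{ on }J\}=e^{-\kappa_\alpha T}n^{o(1)}$ uniformly in $T\le\log n$. Since $r$ is arbitrary, both claims follow. ∎

The second lemma replaces sample quantities by population quantities.

**Lemma A.2** (Approximation along the path). *Fix $\varepsilon\in(0,1/2)$, and set $t_1:=n^{-\alpha(1-\varepsilon)}$.*

*(a) W.o.p., the nonzero eigenvalues of $\hat\Sigma$ lie in $[cn^{-\alpha},2]$, and $\frac12(\Sigma+t)\preceq\hat\Sigma+t\preceq2(\Sigma+t)$ for all $t\ge t_1$.*

*(b) W.o.p., $\|b_t-\bar b_t\|+|B(t)-g^\top\bar b_t|\le m(t)/2$ for all $t\in[t_1,\infty]$.*

*(c) $\sup_{t\le t_1}|B(t)|\prec t_1\|w\|$.*

*(d) Let $t=\ell^{-\alpha}$ and $t'=\ell'^{\,-\alpha}$ with $\ell,\ell'\in[n^\varepsilon,n^{1-\varepsilon}]$. W.o.p., both $g^\top G_tSG_{t'}g$ and $\operatorname{tr}(G_tSG_{t'})$ equal*
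$$c_\alpha\sqrt{\ell\ell'}\,\Big(\rho_\alpha\big(\log(\ell/\ell')\big)+O(n^{-\varepsilon/3})\Big).$$

*Proof.* (a) The upper eigenvalue bound follows from (F3). The lower one follows from (F4), applied to the first $2n$ columns of $X$, whose variances are at least $(2n)^{-\alpha}$.

Let $\Delta_{t,t'}:=D_t^{1/2}(S-I)D_{t'}^{1/2}$. By (F3), $\|\Delta_{t_1,t_1}\|\le Cn^{-\varepsilon/2}$ w.o.p. Since the entries of $D_t$ decrease in $t$, this implies
$$\|\Delta_{t,t'}\|\le Cn^{-\varepsilon/2}\qquad\text{for all }t,t'\ge t_1.\tag{A.2}$$
It remains to note that $\hat\Sigma+t=(\Sigma+t)^{1/2}(I+\Delta_{t,t})(\Sigma+t)^{1/2}$. Equivalently,
$$G_t=D_t^{1/2}(I+\Delta_{t,t})^{-1}D_t^{1/2}.\tag{A.3}$$

**Uniformity in $t$.** Suppose that $\|\theta\|\le1$. Then $\|z\|,\|u\|,\|X\beta\|\le n$ w.o.p. We have
$$b_t=\theta-\Sigma^{1/2}(\hat\Sigma+t)^{-1}X^\top X\beta/n,\qquad \bar b_t=\theta-\Sigma^{1/2}(\Sigma+t)^{-1}\Sigma^{1/2}\theta.$$
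Together with (a), this shows that $b_t$, $v_t$, and $B(t)$ are w.o.p. Lipschitz functions of $t/(1+t)\in[0,1]$ with constant $n^C$. The same holds for $\bar b_t$ and $g^\top\bar b_t$ on $t\ge t_1$. A union bound over a grid of polynomial size therefore makes pointwise bounds uniform, provided that the bounds are at least $n^{-C}$. Claims (b) and (c) are homogeneous in $\theta$, so we may take $\|\theta\|=1$, in which case $t_1\|w\|\ge m(t_1)\ge n^{-\alpha}/2$. It thus suffices to prove them for each $t$ with room to spare.

(b) The resolvent identity gives $b_t-\bar b_t=G_t(I-S)\bar b_t$. By (A.2) and (A.3), its norm is w.o.p. at most $2\|D_t^{1/2}(S-I)\bar b_t\|$. Moreover,
$$\mathbb E\|D_t^{1/2}(S-I)\bar b_t\|^2=\frac{m(t)^2\operatorname{tr}D_t+\bar b_t^\top D_t\bar b_t}{n}\le Cn^{-\varepsilon}m(t)^2.$$
By (F2), $\|b_t-\bar b_t\|\prec n^{-\varepsilon/2}m(t)$. Since $g$ is independent of $X$, the same bound holds for $|g^\top(b_t-\bar b_t)|$.

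(c) Let $t\le t_1$. Using (a) twice and the monotonicity of $t/(\lambda+t)$ in $t$, we find w.o.p.
$$\|b_t\|^2\le2\big\|(\hat\Sigma+t_1)^{1/2}\,t(\hat\Sigma+t)^{-1}\beta\big\|^2\le2t_1^2\,\beta^\top(\hat\Sigma+t_1)^{-1}\beta\le4t_1^2\|w\|^2.$$
The claim follows from $|B(t)|\prec\|b_t\|$.

(d) By (A.2) and (A.3), $G_tSG_{t'}=D_tD_{t'}+D_t^{1/2}HD_{t'}^{1/2}$ with $\|H\|\le Cn^{-\varepsilon/2}$ w.o.p. Since $\|D_t^{1/2}g\|^2\prec\operatorname{tr}D_t\le C\ell$, the second term contributes $\prec n^{-\varepsilon/2}\sqrt{\ell\ell'}$ to the quadratic form and to the trace. Next, (F2) gives
$$|g^\top D_tD_{t'}g-\operatorname{tr}(D_tD_{t'})|\prec\sqrt{\min\{\ell,\ell'\}}\le n^{-\varepsilon/2}\sqrt{\ell\ell'}.$$
Finally, the integrand in (3.1) is decreasing and at most one. Hence, $\operatorname{tr}(D_tD_{t'})$ differs from the integral by at most $1+(\ell\ell')^\alpha p^{1-2\alpha}\le2n^{-\varepsilon}\sqrt{\ell\ell'}$. ∎

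Part (d) has two consequences. First,
$$V(\ell^{-\alpha})\asymp\ell/n\quad\text{w.o.p.}\qquad(n^\varepsilon\le\ell\le n^{1-\varepsilon}).\tag{A.4}$$
Second, for any given $J\subset[\varepsilon\log n,(1-\varepsilon)\log n]$, the conditional law of $Y$ given $(X,z)$ satisfies the hypothesis of Lemma A.1(c) w.o.p.

### A.4. Proof of Theorem 3.1

Write $\kappa:=\kappa_\alpha$ and $\pi^*:=\mathbb P\{\min_t|\mathcal E[t]|>0\}$. We first express the risks through a dimension $k$ at which bias and variance balance.

**Lemma A.3** (Risks for a given signal). *Fix $q\in(0,1/2)$. Let $\|\theta\|\le1$, $n^q\le k\le n^{1-q}$, and $t_0:=k^{-\alpha}$. The following statements hold uniformly.*

*(a) If $m(t_0)^2\le k/n$, then*
$$R_{\rm com},\,R_{\rm foc}\le\frac kn\,n^{o(1)},\qquad\pi^*\le\Big(\frac kn\Big)^{\kappa}n^{o(1)},\qquad R^*\le\Big(\frac kn\Big)^{1+\kappa}n^{o(1)}.$$

*(b) If $m(t_0)^2=k/n$, then $R_{\rm com}=(k/n)\,n^{o(1)}$.*

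*(c) Suppose in addition that the first nonzero entry $w_{j_0}$ of $w$ satisfies $j_0\le k$ and $|w_{j_0}|\ge q\|w\|$. Then all bounds in (a) hold with equality.*

*Proof.* Fix an arbitrary $\varepsilon\in(0,q/3)$, and let $t_1$ be as in Lemma A.2. Then $t_1<t_0$.

(a) Let $\Gamma$ be a grid as in Lemma A.1(c) on $J=[\log(kn^\varepsilon),(1-\varepsilon)\log n]$. At its points, Lemma A.2(b) and (A.4) give $|B(t)|\prec m(t)\le\sqrt{k/n}$ and $V(t)\ge cn^\varepsilon k/n$ w.o.p. Hence, $|B|/\sqrt V\le1/\log n$ on $\Gamma$ w.o.p.

If the continuous function $\mathcal E$ has no zero, it has a constant sign. In that case, $Y$ or $-Y$ is at least $-1/\log n$ on all of $\Gamma$. Lemma A.1(c), applied conditionally on $(X,z)$, gives $\pi^*\le(kn^{2\varepsilon}/n)^\kappa n^{o(1)}$. Since $\varepsilon$ is arbitrary, the bound on $\pi^*$ follows.

By Lemma A.2(b,d) and (F2), each of $\|b_{t_0}+v_{t_0}\|^2$, $B(t_0)^2+V(t_0)$, and $\mathcal E[t_0]^2$ is $\prec k/n$. These quantities bound the minima in the definitions of the three risks. The minima are also bounded by their values at $t=\infty$, which are $\|\theta\|^2$ or $(g^\top\theta)^2$. By the Cauchy–Schwarz inequality, exceptional events therefore contribute negligibly. This proves the bounds on $R_{\rm com}$ and $R_{\rm foc}$. It also shows that $R^*\le n^{o(1)}(k/n)\pi^*$ up to a negligible term.

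(b) Let $t_2:=(kn^{-\varepsilon})^{-\alpha}$. The covariance of $v_t$ given $X$ is
$$\Omega_t:=\frac{\sigma^2}{n}G_tSG_t=\frac{\sigma^2}{n}\Sigma^{1/2}\hat\Sigma(\hat\Sigma+t)^{-2}\Sigma^{1/2},$$
which decreases in $t$ in the semidefinite order. W.o.p., $\operatorname{tr}\Omega_{t_2}\asymp n^{-\varepsilon}k/n$ and $\|\Omega_{t_2}\|\le\sigma^2\|G_{t_2}\|/n\le C/n$. By (F2), applied to the centered quadratic form, $\|v_{t_2}\|^2\ge\operatorname{tr}\Omega_{t_2}/2$ w.o.p.

For $t\le t_2$, the vector $b_t+v_t$ is conditionally distributed as $v_{t_2}$ plus an independent vector. Anderson's inequality then gives $\|b_t+v_t\|^2\ge cn^{-\varepsilon}k/n$ w.o.p. For $t\ge t_2$, the same bound holds because $\|v_t\|^2\prec n^{-\varepsilon}k/n$, while $\|b_t\|\ge m(t)/2\ge\sqrt{k/n}/2$ w.o.p. The uniformity argument in the proof of Lemma A.2 makes the bound simultaneous in $t$. Since $\mathbb E[\mathcal E[t]^2\mid X,y]=\|b_t+v_t\|^2$, the claim follows.

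(c) We construct an event on which $\mathcal E$ is positive and large along the entire path.

**Sign of the bias.** Let $M$ be a large constant, and consider the event
$$g_{j_0}w_{j_0}\ge(M+3)\|w\|,\qquad\max_i\Big|\sum_{j_0<j\le i}g_jw_j\Big|\le2\|w\|.$$
By independence and Kolmogorov's inequality, its probability is at least $\frac34\mathbb P\{\mathcal N(0,1)\ge(M+3)/q\}$, a positive constant. On this event, all partial sums $\sum_{j_0\le j\le i}g_jw_j$ are at least $(M+1)\|w\|$. Since $d_j(t)$ decreases in $j$, summation by parts yields
$$g^\top\bar b_t=t\sum_{j\ge j_0}d_j(t)g_jw_j\ge(M+1)\,t\,d_{j_0}(t)\|w\|\ge(M+1)\,m(t).$$
Outside a negligible event, Lemma A.2(b) then gives $B(t)\ge Mm(t)$ for all $t\ge t_1$.

For smaller $t$, note that $j_0\le k$ implies $d_{j_0}(t_0)\ge1/2$. Hence, $\sqrt{k/n}=m(t_0)\ge qt_0\|w\|/2$. Lemma A.2(c) now gives $\sup_{t\le t_1}|B(t)|\prec\sqrt{k/n}\le n^{-q/2}$.

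By (A.4), $V(t_0)\asymp k/n$ and $V(t_1)\asymp n^{-\varepsilon}$ w.o.p. For $M$ large enough, there is therefore an event $\mathcal G$, determined by $(X,z)$ and of probability at least $c$, on which
$$B\ge3\sqrt{V(t_0)}\ \text{ on }[t_0,\infty],\qquad B\ge0\ \text{ on }[t_1,t_0],\qquad|B|\le\tfrac12\sqrt{V(t_1)}\ \text{ on }[0,t_1].\tag{A.5}$$
We include in $\mathcal G$ the two variance bounds, Lemma A.2(a), and the hypothesis of Lemma A.1(c) for $J=[\log k,(1-\varepsilon)\log n]$. On $\mathcal G$, we have $B(t)^2+V(t)\ge V(t_0)$ for all $t$. This proves $R_{\rm foc}\ge ck/n$.

**Sign of the noise.** Condition on $(X,z)\in\mathcal G$, and consider the three events
$$N\ge-2\sqrt{V(t_0)}\ \text{ on }[t_0,\infty],\qquad Y\ge\frac1{\log n}\ \text{ on }[t_1,t_0],\qquad Y\ge1\ \text{ on }[0,t_1].$$
By Lemma A.1, their probabilities are at least $3/4$, $(k/n)^\kappa n^{-o(1)}$, and $cn^{-C_0\alpha\varepsilon}$, respectively. The covariances (A.1) are nonnegative. By (F1), the events thus occur together with probability at least $(k/n)^\kappa n^{-C_0\alpha\varepsilon-o(1)}$. When they do, (A.5) and the monotonicity of $V$ give
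$$\mathcal E[t]\ge\frac{\sqrt{V(t_0)}}{\log n}\ge\frac{c\sqrt{k/n}}{\log n}\qquad\text{for all }t\in[0,\infty].$$
Since $C_0$ is universal and $\varepsilon$ is arbitrary, the lower bounds on $\pi^*$ and $R^*$ follow. ∎

*Proof of Theorem 3.1.* Every $\beta\in\mathcal B_s$ satisfies $\|\theta\|^2\le\sum_jj^{2\bar s}\theta_j^2\le1$ and
$$m(k^{-\alpha})^2=\sum_j\theta_j^2\Big(\frac{(j/k)^\alpha}{1+(j/k)^\alpha}\Big)^2\le\sum_j\theta_j^2(j/k)^{2\bar s}\le k^{-2\bar s}.$$
Lemma A.3(a) with $k=n^{1/(2\bar s+1)}$, for which $k/n=n^{-a}$, gives the four upper bounds.

For $s<\alpha$, let $k:=\lfloor(n/4)^{1/(2s+1)}\rfloor$, and let $\theta_k=2\sqrt{k/n}$ be the only nonzero entry of $\theta$. Then $\beta\in\mathcal B_s$, $m(k^{-\alpha})^2=k/n$, and $|w_k|=\|w\|$. Lemma A.3(b,c) gives the matching lower bounds.

Finally, consider a fixed signal in $\mathcal B_s$ for any $s>0$. Since $m(t)\ge ct$ for $t\le1$, the unique solution of $m(k^{-\alpha})^2=k/n$ satisfies
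$$cn^{1/(2\alpha+1)}\le k\le n^{1/(2\bar s+1)}.$$
Lemma A.3(a,b) gives $R^*\le R_{\rm com}^{1+\kappa}n^{o(1)}$. If $s\ge\alpha$, then $k\asymp n^{1/(2\alpha+1)}$ and $\|w\|\le1$, while $j_0$ and $w_{j_0}$ do not depend on $n$. Lemma A.3(c) thus applies for small $q$ and large $n$. This proves the four relations for the fixed signal and, hence, the remaining lower bounds. ∎

### A.5. Proof of Lemma 4.1

The predictions $z^\top\hat\beta[t]$, $t\in[0,\infty]$, form a compact interval, and $\hat y:=z^\top\hat\beta[\hat t]$ is the projection of $\tilde y$ onto it. If $\hat y$ lies between $\tilde y$ and $z^\top\beta$, then $|\mathcal E[\hat t]|\le|z^\top\beta-\tilde y|$. Otherwise, $\tilde y$ and $z^\top\beta$ lie strictly on the same side of $\hat y$. Then $\hat y$ is the endpoint on that side and is also the projection of $z^\top\beta$, so that $|\mathcal E[\hat t]|=\min_t|\mathcal E[t]|$. ∎

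### A.6. Proof of Lemma 4.2

In this proof, $X$, $u$, and $\hat\Sigma$ refer to the first $n_1:=\lceil n/2\rceil$ samples. Set $k:=n^{1/(2s+1)}$, $t:=k^{-\alpha}$, $A:=\Sigma+t$, and $\hat A:=\hat\Sigma+t$. By Lemma A.2(a) with small $\varepsilon$, we may assume that $A/2\preceq\hat A\preceq2A$ and that both matrices have their spectra in $[t,3]$.

Let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues at least $t$, and let $Q:=I-P$. One of the candidates in Step 1 is $P\beta+\hat\Sigma^{+}PX^\top u/n_1$, where $\hat\Sigma^+$ is the pseudoinverse. We bound its loss, which for a vector $\beta'$ is $L(\beta'):=\|\Sigma^{1/2}(\beta'-\beta)\|^2$.

**Variance.** Given $X$, the noise term contributes the expected loss
$$\frac{\sigma^2}{n_1}\operatorname{tr}(\Sigma\hat\Sigma^+P)\le\frac{2\sigma^2}{n_1}\operatorname{tr}(\Sigma\hat A^{-1})\le\frac{4\sigma^2}{n_1}\operatorname{tr}D_t\le \frac{Ck}n.$$

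**Bias for $s\ge\alpha$.** Write $\beta=A^\nu h$, where $\nu:=s/\alpha-1/2\ge1/2$ and $\|h\|\le1$. The function $x^\nu$ has Lipschitz constant at most $Ct^{-1/2}$ on $[t,3]$. Lipschitz constants carry over to symmetric matrices in the Frobenius norm, and $\|\hat\Sigma-\Sigma\|_F\prec n^{-1/2}$ by (F2). Hence,
$$\|\Sigma^{1/2}Q\beta\|\le\sqrt2\,\|\hat A^{1/2}QA^\nu h\|\le Ct^{\nu+1/2}+Ct^{1/2}\|A^\nu-\hat A^\nu\|_F\prec k^{-s}+n^{-1/2}.$$

**Bias for $s<\alpha$.** Split $\beta=\beta_\le+\beta_>$ into the coordinates $j\le k$ and $j>k$. Then
$$\|\Sigma^{1/2}Q\beta_\le\|\le2\sqrt2\,t\|\hat A^{-1/2}\beta_\le\|\le4t\|\Sigma^{-1/2}\beta_\le\|\le4k^{-s}.$$
Moreover, $\|\Sigma^{1/2}P\beta_>\|\le\sqrt2\|\hat A^{1/2}P\beta_>\|\le2\|\hat\Sigma^{1/2}\beta_>\|$. By (F2),
$$\|\Sigma^{1/2}Q\beta_>\|\le\|\Sigma^{1/2}\beta_>\|+2\|\hat\Sigma^{1/2}\beta_>\|\prec k^{-s}.$$

Since $k^{-2s}=k/n$, the smallest loss $L_{\min}$ among the candidates satisfies $L_{\min}\prec k/n$ in both cases.

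**Validation.** Condition on the first $n_1$ samples, and let $n_2:=n-n_1$. For a candidate with loss $L$, the validation sum of squares has three terms: the squared norm of the noise, which is common to all candidates, a term $L\chi^2_{n_2}$, and a cross term of absolute value $\prec\sqrt{nL}$. W.o.p., all the chi-squared variables lie in $[n_2/2,2n_2]$. Comparing $\tilde\beta$ with the best candidate gives
$$L(\tilde\beta)\prec L_{\min}+1/n\prec k/n.$$
Since $|z^\top\beta|\le n$ w.o.p., it follows that $(z^\top\beta-\tilde y)^2\prec k/n$. Exceptional events contribute negligibly to the expectation because $|\tilde y|\le n$. ∎

### A.7. Proofs of Theorem 4.1 and Corollary 4.1

**Upper bound.** Lemmas 4.1 and 4.2 give, uniformly on $\mathcal B_s$,
$$R^*(\beta)\le R(\hat t,\beta)\le R^*(\beta)+n^{-2s/(2s+1)+o(1)}.\tag{A.6}$$
Theorem 3.1 yields the claimed rate because $\gamma=\min\{2s/(2s+1),\,a(1+\kappa_\alpha)\}$.

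**Lower bound.** Every rule satisfies $R(\check t,\beta)\ge R^*(\beta)$. By Theorem 3.1, it thus suffices to verify the classical bound
$$\sup_{\beta\in\mathcal B_s}R(\check t,\beta)\ge cn^{-2s/(2s+1)}.\tag{A.7}$$
Let $k:=\lfloor n^{1/(2s+1)}\rfloor$. Draw $\theta_j=\pm n^{-1/2}$ with independent uniform signs for $j\le k$, and set the other entries to zero. Then $\beta\in\mathcal B_s$.

The best predictor of $z^\top\beta$ under this prior is $g^\top\mathbb E[\theta\mid X,y]$, and its risk is $\mathbb E\|\theta-\mathbb E[\theta\mid X,y]\|^2$. Flipping one sign changes the law of $(X,y)$ by the Kullback–Leibler divergence $2/\sigma^2$. By Assouad's lemma, the Bayes risk is at least $ck/n$. This proves (A.7) and the theorem.

**The corollary.** If $s>s_*$, then $s>\alpha$ and $2s/(2s+1)>a(1+\kappa_\alpha)$. By Theorem 3.1, the last term in (A.6) is then $o(R^*(\beta))$ for every fixed signal. If $s<s_*$, then $2s/(2s+1)<a(1+\kappa_\alpha)$. The right-hand side of (A.7) then exceeds $\sup_{\mathcal B_s}R^*$ by a power of $n$. ∎

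## Appendix B: Orthonormal Design

The gains above come from a spectrum that spans many scales. In the orthonormal case $X^\top X=I$, the path is a line segment, and the scheme of Huang et al. (2019, Definition 3.2) selects the same parameter for all patients.

Indeed, their estimator is then
$$\hat\beta_{\rm edr}[r]=\Big(1-\frac{r}{2\|X^\top y\|}\Big)X^\top y,\qquad0<r<2\|X^\top y\|.$$
Their correlation factor $c_z=|z^\top X^\top y|/(\|z\|\|X^\top y\|)$ does not depend on $r$, and
$$\big|z^\top(\hat\beta_{\rm edr}[r']-\hat\beta_{\rm edr}[r''])\big|=c_z\|z\|\,\frac{|r'-r''|}2\le c_z\|z\|(r'+r'').$$
All of their pairwise tests therefore accept, and the smallest candidate is selected whenever $c_z>0$.
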